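# Viscosity Approximation for an Accretive Operator and a Nonexpansive Semigroup beyond Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

We prove strong convergence of the viscosity method of Buong and Duong, with an accretive operator in place of the bifunction, in reflexive Banach spaces whose norm is uniformly Gâteaux differentiable and has a rotundity property (U). Such norms form a dense $G_\delta$ set on every separable reflexive space. The problem is assumed solvable, and the parameters satisfy only Halpern's two conditions and three positive lower bounds. For bounded averaging times and semigroups continuous at zero, strict convexity can replace (U) and is necessary. For the semigroup alone, with averaging times tending to infinity, uniform smoothness suffices.

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $j$, and let $C\subset X$ be nonempty, closed, and convex. A *nonexpansive semigroup* on $C$ is a family $\{T(s):s>0\}$ of nonexpansive self-mappings of $C$ such that $T(s+t)=T(s)T(t)$ and each orbit $s\mapsto T(s)x$ is continuous on $(0,\infty)$. Its common fixed point set $\mathcal F$ will always be nonempty, so the means

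$$M_sx=\frac1s\int_0^sT(t)x\,dt,\qquad s>0,\tag{1.1}$$

are well-defined nonexpansive self-mappings of $C$.

An operator $A\subset X\times X$ is *accretive* if $\langle y-y',j(x-x')\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$. Its resolvent $J_r=(I+rA)^{-1}$ is nonexpansive on the range $R(I+rA)$ and has fixed point set $A^{-1}0$.

We consider the following data:

(B1) a closed convex set $D\subset X$ and a contraction $f:D\to D$ with constant $a\in[0,1)$;

(B2) an accretive operator $A$ with $\operatorname{dom}A\subset D\subset R(I+rA)$ for all $r>0$;

(B3) a nonexpansive semigroup on a closed convex set $C\subset D$, and a nonexpansive retraction $P$ of $D$ onto $C$.

Assuming that $\Gamma=A^{-1}0\cap\mathcal F$ is nonempty, we seek

$$p\in\Gamma\quad\text{with}\quad\langle f(p)-p,j(q-p)\rangle\le0\quad\forall q\in\Gamma.\tag{1.2}$$

In a Hilbert space $H$, this means $p=P_\Gamma f(p)$, where $P_\Gamma$ is the metric projection.

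The problem includes equilibrium problems in $H$. Let $C_1\subset H$ be closed and convex. Call $G:C_1\times C_1\to\mathbb R$ *admissible* if, for all $u,v,z\in C_1$,

(A1) $G(u,u)=0$;

(A2) $G(u,v)+G(v,u)\le0$;

(A3) $G(u,\cdot)$ is convex and lower semicontinuous;

(A4) $\limsup_{t\downarrow0}G((1-t)u+tz,v)\le G(u,v)$.

Then $\mathrm{EP}(G)=\{u\in C_1:G(u,v)\ge0\ \forall v\in C_1\}$ is the zero set of an operator satisfying (B2); see Corollary 2.11.

Viscosity approximation is due to Moudafi [1], and the use of the means (1.1) in anchored iterations to Shimizu and Takahashi [2]. Chen and Song combined the two.

**Theorem 1.1** (see [3]). *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm, let $\mathcal F\neq\emptyset$, and let $f$ be a contraction of $C$. If $\mu_k\in(0,1)$, $\mu_k\to0$, $\sum\mu_k=\infty$, and $s_k\to\infty$, then the iteration $x_{k+1}=\mu_kf(x_k)+(1-\mu_k)M_{s_k}x_k$ converges strongly to a point of $\mathcal F$.*

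S. Takahashi and W. Takahashi [4] inserted an equilibrium step into Moudafi's method. Buong and Duong did so for semigroups, allowing the two problems to be posed on different sets.

**Theorem 1.2** (see [5, Theorem 2.9]). *Let $C_1,C_2\subset H$ be closed and convex, let $G$ be admissible on $C_1$, and let $\{T(s)\}$ be a nonexpansive semigroup on $C_2$ with $\Gamma=\mathrm{EP}(G)\cap\mathcal F\ne\emptyset$. Let $f$ be a contraction of $H$, let $x_1\in H$, and define*

$$\begin{gathered}u_k\in C_1:\quad G(u_k,y)+\frac1{r_k}\langle u_k-x_k,y-u_k\rangle\ge0\quad\forall y\in C_1,\\x_{k+1}=\mu_kf(u_k)+\beta_kx_k+\gamma_kM_{s_k}P_{C_2}u_k.\end{gathered}\tag{1.3}$$

*Suppose that the parameters are positive, $\mu_k+\beta_k+\gamma_k=1$, $\mu_k\to0$, $\sum\mu_k=\infty$, $\limsup\beta_k<1$, $\liminf r_k>0$, and*

$$\liminf\beta_k>0,\qquad r_{k+1}-r_k\to0,\qquad s_k\to\infty,\qquad\sup_k|s_{k+1}-s_k|<\infty.\tag{1.4}$$

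*Then $\{x_k\}$ and $\{u_k\}$ converge strongly to $p=P_\Gamma f(p)$.*

Conditions on the variation of parameters can often be removed by Maingé's subsequence argument [6]. A general result of this kind is that of Aoyama and Toyoda [7], for strongly nonexpansive sequences of mappings. Without uniform convexity, however, even a single resolvent may fail to be strongly nonexpansive. For a semigroup alone, Wang, Hu, and Guan [8] work in strictly convex, uniformly smooth spaces with Opial's property, and Suzuki [9] avoids strict convexity on compact domains. In another direction, not pursued here, Sulaver [10] allows $r_k\to0$ for a bifunction and one mapping in a Hilbert space.

We study the Banach space form of (1.3):

$$x_1\in D,\qquad u_k=J_{r_k}x_k,\qquad x_{k+1}=\mu_kf(u_k)+\beta_kx_k+\gamma_kM_{s_k}Pu_k.\tag{1.5}$$

Here $\mu_k,\beta_k,\gamma_k\in[0,1]$ and $r_k,s_k>0$ satisfy

(i) $\mu_k+\beta_k+\gamma_k=1$, $\mu_k\to0$, and $\sum\mu_k=\infty$;

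(ii) $\liminf\gamma_k>0$, $\liminf r_k>0$, and $\liminf s_k>0$.

Our substitute for uniform convexity is the following property.

**(U)** If $\|y_k\|$, $\|z_k\|$, and $\|(y_k+z_k)/2\|$ have the same finite limit, then $\|y_k-e\|-\|z_k-e\|\to0$ for every $e\in X$.

Uniform convexity implies (U). Taking constant sequences shows that (U) implies strict convexity.

In Section 2 we prove that (1.5) converges strongly to the solution of (1.2) when $X$ is reflexive and its norm is uniformly Gâteaux differentiable and has (U). Every separable reflexive space has such a norm, whereas only superreflexive spaces have uniformly convex ones. The same theorem gives two situations in which (U) can be weakened. We do not decide whether strict convexity can replace (U) when $\{s_k\}$ is unbounded and both $A$ and the semigroup are arbitrary.

The proof does not begin by showing that the iterates are approximate solutions. It compares their asymptotic distance functions through supporting functionals. Minimizing such functions is a technique of Reich [11] and Takahashi and Ueda [12]. The idea of examining only the steps that preserve the distance to solutions comes from [6].

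## 2. Main Results

Throughout, $X$ is reflexive with a uniformly Gâteaux differentiable norm, (B1)–(B3), (i), and (ii) hold, and $\Gamma\ne\emptyset$. If $X$ is strictly convex, then $\mathcal F$ and $\Gamma$ are closed and convex. We start with two known facts.

**Lemma 2.1** (see [13]). *The mapping $j$ is norm-to-weak\* uniformly continuous on bounded sets, and*

$$2\langle e,j(x)\rangle\le\|x+e\|^2-\|x\|^2\le2\langle e,j(x+e)\rangle.\tag{2.1}$$

*Hence, for fixed $e$, $(\|x+te\|^2-\|x\|^2)/t\to2\langle e,j(x)\rangle$ as $t\to0$, uniformly for bounded $x$.*

**Lemma 2.2** (see [14, 15]). *In a uniformly smooth space, every commuting family of nonexpansive self-mappings of a nonempty, bounded, closed, convex set has a common fixed point.*

Let $\Omega$ be the compact space of free ultrafilters on $\mathbb N$. For a bounded real sequence $\{c_k\}$, the function $\omega\mapsto\lim_\omega c_k$ is continuous. The shift $\sigma$, determined by $\lim_{\sigma\omega}c_k=\lim_\omega c_{k+1}$, is a homeomorphism of $\Omega$. For a bounded sequence $z=\{z_k\}$ in $X$, put

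$$\varphi^z_\omega(y)=\lim_\omega\|z_k-y\|^2,\qquad y\in X.$$

This function is convex, continuous, and coercive. By Lemma 2.1 it has the Gâteaux derivative

$$(\varphi^z_\omega)'(y;e)=-2\lim_\omega\langle e,j(z_k-y)\rangle,\tag{2.2}$$

and, for fixed $y$ and $e$, the difference quotients converge uniformly in $\omega$.

**Lemma 2.3.** *Let $\Lambda$ be convex, continuous, and coercive on $D$. Let $\mathcal S$ be a family of nonexpansive self-mappings of $D$ with a common fixed point, such that $\Lambda\circ S\le\Lambda$ for $S\in\mathcal S$. Suppose that $X$ is strictly convex, or that $X$ is uniformly smooth and $\mathcal S$ is commuting. Then $\Lambda$ attains its minimum at a common fixed point of $\mathcal S$.*

*Proof.* The set of minimizers is nonempty, bounded, closed, convex, and $\mathcal S$-invariant. In the first case, its unique point nearest to a given common fixed point is fixed by $\mathcal S$. In the second case, use Lemma 2.2. □

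We say that a bounded sequence $\{\ell_k\}\subset X^*$ *supports $z$ at $q$ along $\omega$* if

$$\lim_\omega\|z_k-q\|^2=\lim_\omega\|\ell_k\|^2=\lim_\omega\langle z_k-q,\ell_k\rangle.$$

**Lemma 2.4.** *If $\{\ell_k\}$ supports both $z$ and $\tilde z$ at $q$ along $\omega$, then $\varphi_\omega^z$ and $\varphi_\omega^{\tilde z}$ have the same value and derivative at $q$. If $X$ has (U), they coincide on $X$.*

*Proof.* The inequality $\|x\|^2\ge2\langle x,\ell\rangle-\|\ell\|^2$ gives

$$\varphi^z_\omega(q+te)\ge\varphi^z_\omega(q)-2t\lim_\omega\langle e,\ell_k\rangle\qquad\forall t\in\mathbb R.$$

So $(\varphi^z_\omega)'(q;e)=-2\lim_\omega\langle e,\ell_k\rangle$, and likewise for $\tilde z$.

The norms of $z_k-q$, of $\tilde z_k-q$, and of their midpoint have the same $\omega$-limit. Given $y$, choose a subsequence along which these three norms, $\|z_k-y\|$, and $\|\tilde z_k-y\|$ converge to their $\omega$-limits. Property (U) with $e=y-q$ gives the second assertion. □

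**Lemma 2.5.** *Let $X$ be strictly convex or uniformly smooth, and let $s_k\to\infty$. Let $\{v_k\}\subset C$ be bounded, put $w_k=M_{s_k}v_k$, and assume that $\varphi^w_\omega=\varphi^v_\omega$ on $\mathcal F$. Then, for $p\in\mathcal F$ and $\lambda\ge0$, the function $\varphi^w_\omega+\lambda\|\cdot-p\|^2$ attains its minimum over $D$ at a point of $\mathcal F$.*

*Proof.* Define

$$\psi(y)=\lim_\omega\frac1{s_k}\int_0^{s_k}\|T(t)v_k-y\|^2dt.$$

The orbits are uniformly bounded, so $\psi$ is convex, continuous, coercive, and, by Lemma 2.1, Gâteaux differentiable.

For $y\in D$ and $h>0$ we have $\|T(t+h)v_k-T(h)Py\|\le\|T(t)v_k-y\|$. As $s_k\to\infty$, it follows that $\psi(T(h)Py)\le\psi(y)$. The mappings $T(h)P$ commute and have common fixed point set $\mathcal F$. By Lemma 2.3, some $q\in\mathcal F$ minimizes $\psi+\lambda\|\cdot-p\|^2$ over $D$.

By convexity $\varphi^w_\omega\le\psi$ on $X$, while $\psi(q)\le\varphi^v_\omega(q)=\varphi^w_\omega(q)$. Thus $\psi$ and $\varphi^w_\omega$ have the same derivative at $q$. The first-order condition for a minimum over $D$ therefore holds at $q$ for $\varphi^w_\omega+\lambda\|\cdot-p\|^2$ as well. □

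The next three lemmas adapt arguments from [11, 12] and from Bruck [16].

**Lemma 2.6.** *Let $E\subset D$, and let a bounded sequence $\{z_k\}\subset D$ satisfy*

$$\langle z_k-f(z_k),j(z_k-q)\rangle\le0\qquad\forall q\in E,\ k\geq1.\tag{2.3}$$

*If $p\in E$ minimizes $\varphi^z_\omega$ over $D$, then $\lim_\omega\|z_k-p\|=0$ and $\langle f(p)-p,j(q-p)\rangle\le0$ for all $q\in E$.*

*Proof.* By (2.3),

$$(1-a)\|z_k-q\|^2\le\langle f(q)-q,j(z_k-q)\rangle,\qquad q\in E.\tag{2.4}$$

For $q=p$, the right side has a nonpositive $\omega$-limit, by (2.2) and minimality. So $z_k\to p$ along $\omega$, and we may pass to the limit in (2.3). □

**Lemma 2.7.** *Let $X$ be strictly convex and $q\in\Gamma$.*

(a) *For $y\in D$ and $\omega\in\Omega$, the limit $J_\omega y=\lim_\omega J_{r_k}y$ exists in norm. If $\|J_\omega y-q\|=\|y-q\|$, then $J_\omega y=y\in A^{-1}0$.*

(b) *If $y\in C$, $0<s<\infty$, and $\|M_sy-q\|=\|y-q\|$, then $M_sy\in\mathcal F$.*

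*Proof.* (a) Put $z_k=J_{r_k}y$, $b_k=(y-z_k)/r_k\in Az_k$, and $r=\lim_\omega r_k\in(0,\infty]$. Both sequences are bounded, and $z_k=J_\rho(z_k+\rho b_k)$ for all $\rho>0$. By accretivity,

$$\langle z_k-y,j(z_k-q')\rangle\le0\qquad\forall q'\in A^{-1}0.\tag{2.5}$$

If $r<\infty$, then $\|z_k-J_ry\|\le|r-r_k|\,\|b_k\|$, so $J_\omega y=J_ry$. If $r=\infty$, then $\|z_k-J_1z_k\|\le\|b_k\|\to0$ along $\omega$, whence $\varphi^z_\omega\circ J_1\le\varphi^z_\omega$ on $D$. Lemma 2.3 and Lemma 2.6, the latter with the constant mapping $y$ as $f$, show that $z_k$ converges along $\omega$ to a zero of $A$.

In both cases, (2.5) gives $\|J_\omega y-q\|^2\le\langle y-q,j(J_\omega y-q)\rangle$. If the two distances are equal, strict convexity forces $J_\omega y=y$, and hence $y\in A^{-1}0$.

(b) Put $d=\|y-q\|$ and $\ell=j(M_sy-q)$. The continuous function $\langle T(t)y-q,\ell\rangle$ is at most $d^2$ and has mean $d^2$ on $(0,s]$, so it equals $d^2$ there. By strict convexity, $T(t)y=M_sy$ for $0<t\le s$. Thus $T(h)$ fixes $M_sy$ for $h\le s/2$, and therefore for all $h$. □

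**Lemma 2.8.** *Problem (1.2) has a unique solution if $X$ is strictly convex. The same holds if $X$ is uniformly smooth and $\Gamma=\mathcal F$.*

*Proof.* Put $W_k=W=M_1PJ_1$ in the first case and $W_k=M_kP$ in the second. By the contraction principle, there is $z_k\in D$ with

$$(k+1)z_k=f(z_k)+kW_kz_k.$$

Since $W_k$ is nonexpansive and fixes $\Gamma$, (2.3) holds with $E=\Gamma$. Its consequence (2.4) shows that $\{z_k\}$ is bounded, so $z_k-W_kz_k\to0$. Fix $\omega$. By Lemma 2.6, it suffices to find in $\Gamma$ a minimizer of $\varphi^z_\omega$ over $D$.

In the first case, let $y=Wy$. Then $y\in C$, and each factor of $W$ in turn preserves the distance to $q\in\Gamma$. Lemma 2.7, with $r_k\equiv1$, gives $J_1y=y$ and $y=M_1y\in\mathcal F$. So the fixed point set of $W$ is $\Gamma$. Since $\varphi^z_\omega\circ W\le\varphi^z_\omega$, Lemma 2.3 applies.

In the second case, put $v_k=Pz_k$ and $w_k=W_kz_k$. Then $\varphi^w_\omega=\varphi^z_\omega$ on $X$, and $\varphi^w_\omega\le\varphi^v_\omega\le\varphi^z_\omega$ on $\mathcal F$. Lemma 2.5 applies with $s_k=k$ and $\lambda=0$.

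Finally, adding the inequalities (1.2) for two solutions $p,p'$ gives $(1-a)\|p-p'\|^2\le0$. □

Let $\mathcal E$ be the convex cone of all nonnegative sequences of the form

$$e_k=B_k-B_{k+1}+c\mu_k,\qquad\{B_k\}\text{ bounded},\quad c\ge0,\tag{2.6}$$

and put $Z=\{\omega\in\Omega:\lim_\omega e_k=0\text{ for all }\{e_k\}\in\mathcal E\}$.

**Lemma 2.9.** *We have $\sigma Z=Z$. Moreover, let $0<\kappa\le1$, $a_k\ge0$, and*

$$a_{k+1}\le(1-\kappa\mu_k)a_k+\mu_kg_k,$$

*where $\{g_k\}$ is bounded and $\lim_\omega g_k\le0$ for all $\omega\in Z$. Then $a_k\to0$.*

*Proof.* Replacing $B_k$ in (2.6) by $B_k-e_k$ produces $\{e_{k+1}\}$. Replacing it by $B_k+e_{k-1}$, with $e_0=0$, produces $\{e_{k-1}\}$. Hence $\sigma Z=Z$.

Fix $\varepsilon>0$. The open sets $\{\omega:\lim_\omega(g_k-e_k)<\varepsilon\}$, with $\{e_k\}\in\mathcal E$, cover $\Omega$. Adding the sequences in a finite subcover, we obtain one sequence (2.6) for which this set is all of $\Omega$. Then $g_k\le\varepsilon+e_k$ for all large $k$. We may assume that $0\le B_k\le B$.

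Let $\theta>0$ and $b_k=a_k+\theta B_k$. For large $k$ we have $\mu_ke_k\le\theta e_k$, so

$$b_{k+1}\le(1-\kappa\mu_k)b_k+\mu_k(\varepsilon+\theta c+\theta\kappa B).$$

Since $\sum\mu_k=\infty$, it follows that $\limsup a_k\le(\varepsilon+\theta c+\theta\kappa B)/\kappa$. Let $\theta\to0$, and then $\varepsilon\to0$. □

We come to the main theorem.

**Theorem 2.10.** *Let $X$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm. Assume (B1)–(B3), (i), (ii), and $\Gamma\ne\emptyset$. Suppose that at least one of the following holds.*

(H1) *$X$ has property (U).*

(H2) *$X$ is strictly convex, and $T(s)x\to x$ as $s\to0$ for every $x\in C$. In addition, either $\{s_k\}$ is bounded, or $M_sx$ converges strongly to a point of $\mathcal F$ as $s\to\infty$ for every $x\in C$.*

(H3) *$X$ is strictly convex or uniformly smooth, $\mathcal F\subset A^{-1}0$, and $s_k\to\infty$.*

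*Then the sequences $\{x_k\}$ and $\{u_k\}$ in (1.5) converge strongly to the unique solution $p$ of (1.2).*

*Proof.* Lemma 2.8 provides $p$. Put $\kappa=1-a$, $v_k=Pu_k$, and $w_k=M_{s_k}v_k$. For $q\in\Gamma$ and $t>0$,

$$\max\{\|w_k-q\|,\|T(t)v_k-q\|\}\le\|v_k-q\|\le\|u_k-q\|\le\|x_k-q\|,\tag{2.7}$$

and therefore

$$\|x_{k+1}-q\|\le(1-\kappa\mu_k)\|x_k-q\|+\mu_k\|f(q)-q\|.$$

So all these sequences are bounded, and the sequence $\|x_k-q\|-\|x_{k+1}-q\|+\mu_k\|f(q)-q\|$ belongs to $\mathcal E$. Writing $\varphi_\omega=\varphi^x_\omega$, we obtain

$$\varphi_{\sigma\omega}=\varphi_\omega\quad\text{on }\Gamma,\qquad\omega\in Z.\tag{2.8}$$

Fix $\lambda>0$ and set $\Lambda_\omega=\varphi_\omega+\lambda\|\cdot-p\|^2$. The main task is to prove that

$$\text{for each }\omega\in Z,\text{ some point of }\Gamma\text{ minimizes }\Lambda_\omega\text{ over }D.\tag{2.9}$$

*Supporting sequences.* Let $\omega\in Z$ and $q\in\Gamma$. Put $\ell_k=j(x_{k+1}-q)$ and

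$$\delta_k(t)=\|x_k-q\|\,\|\ell_k\|-\langle T(t)v_k-q,\ell_k\rangle\ge0,\qquad\bar\delta_k=\frac1{s_k}\int_0^{s_k}\delta_k(t)\,dt.$$

Applying $\ell_k$ to $x_{k+1}-q$ and using (1.5), we find

$$\|\ell_k\|^2\le\|x_k-q\|\,\|\ell_k\|-\gamma_k\bar\delta_k+O(\mu_k).$$

By (2.8) and (ii), $\lim_\omega\bar\delta_k=0$. Together with (2.7), this shows that, at $q$ along $\omega$,

$$\{\ell_k\}\text{ supports }\{x_{k+1}\},\ \{w_k\},\text{ and every }\{T(t_k)v_k\}\text{ with }\lim_\omega\delta_k(t_k)=0.\tag{2.10}$$

In particular, by (2.7),

$$\varphi^w_\omega(q)=\varphi^v_\omega(q)=\varphi^u_\omega(q)=\varphi_\omega(q).\tag{2.11}$$

Accretivity gives $\|u_k-q\|^2\le\langle x_k-q,j(u_k-q)\rangle$. Hence

$$\{j(u_k-q)\}\text{ supports both }\{u_k\}\text{ and }\{x_k\}.\tag{2.12}$$

Lemma 2.4 now yields

$$(\varphi^u_\omega)'(q;\cdot)=\varphi'_\omega(q;\cdot),\qquad(\varphi^w_\omega)'(q;\cdot)=\varphi'_{\sigma\omega}(q;\cdot).\tag{2.13}$$

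*Proof of (2.9) under (H1).* Let $\omega\in Z$. By (2.12) and Lemma 2.4, $\varphi^u_\omega=\varphi_\omega$. Since $\|u_k-J_{r_k}y\|\le\|x_k-y\|$, we get $\varphi_\omega\circ J_\omega\le\varphi_\omega$ on $D$.

Let $0<2h<\liminf s_k$. For large $k$, averaging over $(0,s_k/2]$ gives a point $t_k$ in this interval with

$$\delta_k(t_k)+\delta_k(t_k+h)\le4\bar\delta_k.$$

By (2.10) and Lemma 2.4, for $y\in D$,

$$\varphi_{\sigma\omega}(T(h)Py)=\lim_\omega\|T(t_k+h)v_k-T(h)Py\|^2\le\lim_\omega\|T(t_k)v_k-y\|^2=\varphi_{\sigma\omega}(y).$$

Since $\sigma Z=Z$, the same inequality holds for $\varphi_\omega$.

The nonexpansive mappings $J_\omega$ and $T(h)P$ fix $p$, so they do not increase $\Lambda_\omega$. By Lemma 2.7(a) and the semigroup law, their common fixed point set is $\Gamma$. Lemma 2.3 gives (2.9).

*Proof of (2.9) under (H2).* We first establish a maximum principle. For $\eta\in\Omega$, let $\beta_\eta$, $\gamma_\eta>0$, and $s_\eta\in(0,\infty]$ be the $\eta$-limits of the parameters. For $y\in C$, the limit $M_\eta y=\lim_\eta M_{s_k}y$ exists in norm. It equals $M_{s_\eta}y$ if $s_\eta<\infty$, and lies in $\mathcal F$ otherwise. Define self-mappings of $C$ by

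$$V_\eta=M_\eta PJ_\eta,\qquad W_\eta=\beta_\eta I+\gamma_\eta V_\eta.$$

Nonexpansiveness gives, for $y\in C$,

$$\varphi^w_\eta(V_\eta y)\le\varphi_\eta(y),\qquad\|V_\eta y-p\|\le\|y-p\|.\tag{2.14}$$

Since $x_{k+1}-\beta_\eta x_k-\gamma_\eta w_k\to0$ along $\eta$, convexity then gives

$$\varphi_{\sigma\eta}(W_\eta y)\le\varphi_\eta(y),\qquad\|W_\eta y-p\|\le\|y-p\|.$$

The strictly convex function $\Lambda_\eta$ has a unique minimizer $y_\eta$ over $C$. With $m(\eta)=\Lambda_\eta(y_\eta)$, we obtain

$$m(\sigma\eta)\le\Lambda_{\sigma\eta}(W_\eta y_\eta)\le m(\eta).\tag{2.15}$$

Suppose that $m(\sigma\eta)=m(\eta)$. Then $y_{\sigma\eta}=W_\eta y_\eta$ and $\|W_\eta y_\eta-p\|=\|y_\eta-p\|$. As $\gamma_\eta>0$, also $\|V_\eta y_\eta-p\|=\|y_\eta-p\|$, and strict convexity gives $W_\eta y_\eta=V_\eta y_\eta$. By Lemma 2.7(a), $J_\eta y_\eta=y_\eta$, so $y_{\sigma\eta}=M_\eta y_\eta$. Using Lemma 2.7(b) when $s_\eta<\infty$, we conclude that

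$$m(\sigma\eta)=m(\eta)\quad\Longrightarrow\quad y_\eta\in A^{-1}0\ \text{ and }\ y_{\sigma\eta}\in\mathcal F.\tag{2.16}$$

Let $K\subset\Omega$ be nonempty and compact, with $\sigma K=K$. The function $m$ is an infimum of continuous functions, so it is upper semicontinuous and attains its maximum over $K$ at some $\zeta$. By (2.15), $m(\sigma^{-2}\zeta)=m(\sigma^{-1}\zeta)=m(\zeta)$. Two applications of (2.16) give $y_{\sigma^{-1}\zeta}\in\Gamma$. Thus

$$\text{every such }K\text{ contains a point }\eta\text{ with }y_\eta\in\Gamma.\tag{2.17}$$

Next, let $\eta\in Z$, $q\in\Gamma$, and $y\in C$. We claim that

$$\varphi'_{\sigma\eta}(q;y-q)\le\varphi'_\eta(q;y-q)\qquad\text{if }y\in\mathcal F\text{ or }s_\eta<\infty.\tag{2.18}$$

Put $\theta_k=\min\{1,\bar\delta_k^{1/2}+1/k\}$, and choose $t_k\in(0,\theta_ks_k]$ with $\delta_k(t_k)\le\bar\delta_k/\theta_k$. Both $\theta_k$ and $\delta_k(t_k)$ tend to zero along $\eta$. Let $z_k=T(t_k)Pu_k$.

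For each $y'$ in the segment $[q,y]$ we have $\lim_\eta T(t_k)y'=y'$, because either $y'\in\mathcal F$ or $\lim_\eta t_k=0$. Hence $\varphi^z_\eta\le\varphi^u_\eta$ on $[q,y]$, with equality at $q$ by (2.10) and (2.11). It follows that

$$(\varphi^z_\eta)'(q;y-q)\le(\varphi^u_\eta)'(q;y-q).$$

By (2.10), Lemma 2.4, and (2.13), this is (2.18).

Now fix $\omega\in Z$ and put $\omega_n=\sigma^n\omega$ for $n\ge0$. By (2.8), the functions $\Lambda_{\omega_n}$ coincide on $\Gamma$. Let $q$ minimize them over $\Gamma$, with value $m_0$. Suppose, for a contradiction, that $m(\omega)<m_0$. We find $y\in C$, $N\ge0$, and $c>0$ such that

$$\Lambda'_{\omega_n}(q;y-q)\le-c\qquad\forall n\ge N.\tag{2.19}$$

If $s_{\omega_n}<\infty$ for all $n$, take $y=y_\omega$ and $N=0$. Convexity gives $\Lambda'_\omega(q;y-q)\le m(\omega)-m_0<0$, and (2.18) gives (2.19).

Otherwise, choose $N\ge1$ such that $\eta=\omega_{N-1}$ has $s_\eta=\infty$, and take $y=V_\eta y_\eta\in\mathcal F$. The convex function $\varphi^w_\eta+\lambda\|\cdot-p\|^2$ equals $m_0$ at $q$, by (2.11). At $y$ it is at most $m(\eta)\le m(\omega)<m_0$, by (2.14) and (2.15). Its derivative at $q$ in the direction $y-q$ is therefore negative, and by (2.13) it equals $\Lambda'_{\omega_N}(q;y-q)$. Again (2.18) gives (2.19).

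The difference quotients converge uniformly on $\Omega$. Hence there is a single $t\in(0,1)$ such that

$$\Lambda_{\omega_n}(q+t(y-q))\le m_0-ct/2\qquad\forall n\ge N.$$

The set $K$ of cluster points of $\{\omega_n\}$ is nonempty and compact, and $\sigma K=K$. By continuity, every $\eta\in K$ satisfies $m(\eta)\le m_0-ct/2$, while $\Lambda_\eta\ge m_0$ on $\Gamma$. This contradicts (2.17). So $q$ minimizes $\Lambda_\omega$ over $C$.

To pass from $C$ to $D$, note that

$$\operatorname{dist}(x_{k+1},C)\le\beta_k\operatorname{dist}(x_k,C)+O(\mu_k),\qquad\limsup\beta_k<1.$$

Thus $\|x_k-Px_k\|\le2\operatorname{dist}(x_k,C)\to0$, and $\Lambda_\omega\circ P\le\Lambda_\omega$ on $D$. This proves (2.9).

*Proof of (2.9) under (H3).* Here $\Gamma=\mathcal F$. For $\omega\in Z$, (2.11) and Lemma 2.5 give $q\in\Gamma$ minimizing $\varphi^w_\omega+\lambda\|\cdot-p\|^2$ over $D$. By (2.13), $q$ also minimizes $\Lambda_{\sigma\omega}$. Since $\sigma Z=Z$, (2.9) follows.

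*Conclusion.* Let $\omega\in Z$, and let $q_\lambda\in\Gamma$ be a minimizer given by (2.9). Then $\lambda\|q_\lambda-p\|^2\le\varphi_\omega(p)$, so $q_\lambda\to p$ as $\lambda\to\infty$. The first-order condition in the direction $f(p)-q_\lambda$, together with (1.2), gives

$$\begin{aligned}\lim_\omega\langle f(p)-q_\lambda,j(x_k-q_\lambda)\rangle&\le\lambda\langle f(p)-q_\lambda,j(q_\lambda-p)\rangle\\&=\lambda\langle f(p)-p,j(q_\lambda-p)\rangle-\lambda\|q_\lambda-p\|^2\le0.\end{aligned}$$

Letting $\lambda\to\infty$ and using Lemma 2.1, we obtain $\lim_\omega\langle f(p)-p,j(x_k-p)\rangle\le0$. Since $\sigma Z=Z$, this also holds with $x_{k+1}$ in place of $x_k$.

By (2.7), $\|x_{k+1}-p-\mu_k(f(p)-p)\|\le(1-\kappa\mu_k)\|x_k-p\|$. Therefore (2.1) gives

$$\|x_{k+1}-p\|^2\le(1-\kappa\mu_k)\|x_k-p\|^2+2\mu_k\langle f(p)-p,j(x_{k+1}-p)\rangle.$$

Lemma 2.9 shows that $x_k\to p$, and (2.7) shows that $u_k\to p$. □

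*Remarks.* (a) In a Hilbert space, case (H1) contains Theorem 1.2 and removes four of its hypotheses.

**Corollary 2.11.** *Theorem 1.2 remains true when its conditions on the parameters are replaced by (i) and (ii). In particular, all of (1.4) can be omitted.*

*Proof.* For $u\in C_1$ put

$$Au=\{z\in H:G(u,y)\ge\langle z,y-u\rangle\ \ \forall y\in C_1\},$$

and let $Au=\emptyset$ otherwise. By (A2), $A$ is accretive, and $A^{-1}0=\mathrm{EP}(G)$. The first line of (1.3) says that $x_k\in u_k+r_kAu_k$. For admissible $G$, that inequality has a solution for every $x_k\in H$ and $r_k>0$ [17], so $R(I+rA)=H$ for all $r>0$. Apply (H1) with $D=H$, $C=C_2$, and $P=P_{C_2}$. □

(b) Case (H3) with $D=C$, $P=I$, and $A=C\times\{0\}$ extends Theorem 1.1. In uniformly smooth spaces it requires no rotundity, compactness, or Opial property.

**Corollary 2.12.** *Let $X$ be uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $\{T(s)\}$ be a nonexpansive semigroup on $C$ with $\mathcal F\ne\emptyset$, and let $f$ be a contraction of $C$. Assume (i), $\liminf\gamma_k>0$, and $s_k\to\infty$. Then, for every $x_1\in C$, the iteration*

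$$x_{k+1}=\mu_kf(x_k)+\beta_kx_k+\gamma_kM_{s_k}x_k$$

*converges strongly to the solution of (1.2) with $\Gamma=\mathcal F$.*

(c) Once the operator $A$ is present, strict convexity is necessary. In particular, it cannot be weakened in (H2).

**Proposition 2.13.** *Suppose that $X$ is not strictly convex. Then there are data (B1)–(B3) with $D=C=X$ and $\Gamma=\{0\}$ such that (1.5) does not converge weakly to $0$ for any starting point and any parameters satisfying (i). The semigroup can be chosen continuous at zero, with means converging strongly to points of $\mathcal F$.*

*Proof.* Choose $b_0$ and $b_1\ne0$ with $\|b_0+tb_1\|=1$ for $|t|\le1$, and let $\ell=j(b_0)$. Then $\ell(b_1)=0$. Define

$$R_0x=\ell(x)b_0,\qquad R_1x=\ell(x)b_0+|\ell(x)|b_1.$$

Both mappings preserve $\ell$ and satisfy $\|R_ix-R_iy\|=|\ell(x-y)|$, so they are nonexpansive retractions. Put

$$A=I-R_0,\qquad T(s)=e^{-s}I+(1-e^{-s})R_1,\qquad P=I,\qquad f\equiv b_0.$$

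Then $A$ is accretive, with $J_r=(I+rR_0)/(1+r)$. The family $\{T(s)\}$ is a nonexpansive semigroup, continuous at zero, and $M_sx\to R_1x\in\mathcal F$. Also $\Gamma=\{x:x=R_0x=R_1x\}=\{0\}$.

Since $J_r$ and $M_s$ preserve $\ell$, we have $\ell(x_{k+1})=\mu_k+(1-\mu_k)\ell(x_k)$. Hence $\ell(x_k)\to1$. □

(d) Case (H1) applies to spaces that are not superreflexive. For a nonnegative sublinear function $g$, write

$$\Delta_g(y,z)=2g(y)^2+2g(z)^2-g(y+z)^2\ge(g(y)-g(z))^2.\tag{2.20}$$

A norm $N$ has (U) exactly when, for bounded sequences, $\Delta_N(y_k,z_k)\to0$ implies $N(y_k-e)-N(z_k-e)\to0$ for all $e$.

Consider $X=(\bigoplus_{n\ge2}\ell_n^n)_{\ell_2}$, a space of the type introduced by Day [18]. It is reflexive and strictly convex, its norm is uniformly Gâteaux differentiable, and it has no equivalent uniformly convex norm. In this space $\|x+\xi_k\|^2=\|x\|^2+\|\xi_k\|^2+o(1)$ whenever $\xi_k\rightharpoonup0$.

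To check (U), let $\Delta_{\|\cdot\|}(y_k,z_k)\to0$ and pass to a subsequence with $y_k\rightharpoonup y$ and $z_k\rightharpoonup z$. The last identity gives $\Delta_{\|\cdot\|}(y,z)=0$, so $y=z$. It then gives

$$\|y_k-e\|^2-\|z_k-e\|^2=\|y_k\|^2-\|z_k\|^2+o(1)\to0.$$

Resolvents in this space need not be strongly nonexpansive, so the hypothesis of [7] can fail. Indeed, let $A$ be the projection onto the second coordinates of the blocks, and let $y_n=(1,1,0,\dots,0)$ lie in block $n$. Then $\|y_n\|-\|J_1y_n\|\to0$, while $\|y_n-J_1y_n\|=1/2$.

(e) The norms required in (H1) are generic. The proof follows the pattern of Kadec's renorming theorem and of the category method of Fabian, Zajíček, and Zizler; see [19, Chapter II] for both.

**Proposition 2.14.** *Let $Y$ be a separable reflexive Banach space, and give the set $\mathcal N$ of its equivalent norms the topology of uniform convergence on bounded sets. The uniformly Gâteaux differentiable norms with property (U) form a dense $G_\delta$ subset of $\mathcal N$.*

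*Proof.* The set $\mathcal N$ is open in the complete metric space of continuous seminorms, so it is a Baire space. It suffices to show that each of the two properties defines a dense $G_\delta$ set.

Fix a countable dense set $E\subset Y$. A norm $N$ has (U) if and only if, for all $e\in E$ and $n\in\mathbb N$, there is $L>0$ with

$$\sup_{\|y\|,\|z\|\le n}\big(|N(y-e)-N(z-e)|-L\Delta_N(y,z)\big)<\frac1n.$$

It is uniformly Gâteaux differentiable if and only if, for all such $e$ and $n$, there is $t>0$ with

$$\sup_{\|x\|\le n}\big(N(x+te)^2+N(x-te)^2-2N(x)^2\big)<\frac tn.$$

For fixed $e$ and $n$, both conditions are open in $N$. So both sets are $G_\delta$.

Let $N\in\mathcal N$ and $\varepsilon>0$. If $\{e_i\}$ is dense in the unit ball, the dual norm $(N^*(\ell)^2+\varepsilon\sum_i2^{-i}\langle e_i,\ell\rangle^2)^{1/2}$ is weak\* uniformly rotund. By Šmulyan's duality theorem [19, Section II.6], its predual norm is uniformly Gâteaux differentiable. That norm tends to $N$ as $\varepsilon\to0$.

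It remains to approximate $N$ by norms with (U). For a continuous nonnegative sublinear $g$, a point $e\in E$, and a rational $c>g(e)$, let $g_{e,c}$ be the Minkowski functional of

$$\{x:g(x)+g(e-x)\le c\},$$

which is a closed convex neighborhood of zero. Let $\mathcal G$ be the smallest family containing $N$ and closed under the operations $g\mapsto g_{e,c}$ and $g\mapsto g(-\,\cdot)$. It is countable. Choose weights $\varepsilon_g=\varepsilon_{g(-\cdot)}>0$ with $\sum_g\varepsilon_g\sup_{N(x)\le1}g(x)^2\le\varepsilon$, and put

$$\tilde N^2=N^2+\sum_{g\in\mathcal G}\varepsilon_gg^2.$$

Then $\tilde N$ is a norm, and $N\le\tilde N\le\sqrt{1+\varepsilon}\,N$.

Let $\{y_k\}$ and $\{z_k\}$ be bounded, with $\Delta_{\tilde N}(y_k,z_k)\to0$. By (2.20),

$$g(y_k)-g(z_k)\to0\qquad\forall g\in\mathcal G.\tag{2.21}$$

Fix $g\in\mathcal G$ and $e\in E$, and put $h(x)=g(x)+g(e-x)\ge g(e)$. Suppose that $h(y_k)-h(z_k)\not\to0$. After passing to a subsequence and possibly interchanging the sequences, we have $\lim h(y_k)<c<\lim h(z_k)$ for some rational $c>g(e)$.

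Then $g_{e,c}(y_k)\le1$ for large $k$, so $\theta_k=\max\{1,g_{e,c}(z_k)\}\to1$ by (2.21). Since $h(z_k/\theta_k)\le c$ and $h$ is Lipschitz, $\lim h(z_k)\le c$, a contradiction.

Thus $h(y_k)-h(z_k)\to0$, and (2.21) gives $g(e-y_k)-g(e-z_k)\to0$ for every $g\in\mathcal G$. The series defining $\tilde N^2$ converges uniformly on bounded sets, so $\tilde N(y_k-e)-\tilde N(z_k-e)\to0$. By density this holds for every $e\in Y$, and $\tilde N$ has (U). □
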